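# Optimal Geodesic Pooling Loses Asymptotically Half of a Graph's Bits in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic Graph Neural Networks (GDGNNs) run a plain GNN once and then pool node embeddings over shortest paths. Their authors suggest stronger pooling layers as a route to greater expressiveness. In this paper, we determine how far this route leads for graph-level representations of featureless graphs. An $n$-node graph takes about $n^2/2$ bits to describe. We construct $2^{n^2/4-o(n^2)}$ non-isomorphic graphs that no GDGNN distinguishes, whatever its depth, cutoff distance and permutation-invariant pooling layers. We prove that the constant $1/4$ is sharp: injective pooling of geodesic subgraphs attains it at cutoff distance two. On regular graphs, such pooling can lose quadratically many bits at densities arbitrarily close to $3/4$, but at no fixed larger density. Finally, if paths may be one hop longer than shortest, the worst-case loss of injective pooling falls to $O(n^{3/2}\log n)$ bits. This is optimal up to the logarithmic factor.

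## 1 Introduction

Message passing Graph Neural Networks (GNNs) are efficient, but they distinguish no more graphs than the 1-dimensional Weisfeiler-Lehman (1-WL) test [1, 2]. Labeling methods such as SEAL [3] and Distance Encoding [4] exceed this limit by running a GNN separately on a subgraph around each target. The repeated runs make them expensive.

Kong, Chen and Zhang [5] proposed GDGNN to avoid this cost. It runs one GNN on the whole graph and represents a pair of nodes by pooling over their shortest paths. They prove that a logarithmic cutoff distance separates almost all pairs of sparse regular graphs. They also show that looking at the edges among the pooled nodes separates the Shrikhande graph from the rook's graph, and they leave more complex pooling layers as a future direction.

We ask how much the best possible pooling layer can achieve. A single indistinguishable pair would show only that the framework is incomplete, so we measure the size of the gap. The **loss** of a representation is the base-two logarithm of the largest number of non-isomorphic $n$-node graphs that share one value. It is the number of bits still needed, in the worst case, to identify a graph from its representation. A constant representation has loss $n^2/2-O(n\log n)$.

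Table 1 summarizes our results. *Better pooling raises the worst-case fraction of bits retained from $o(1)$ to one half, and no further. Allowing one extra hop raises it to $1-o(1)$.*

**Table 1:** Loss on featureless graphs, with injective pooling and readouts.

| Information pooled for a pair of nodes | Loss in bits |
|---|---|
| Multiset of embeddings on the vertical geodesic ($n$ even) | $(1/2-o(1))n^2$ |
| Subgraph induced by the vertical geodesic, at any cutoff $\ge2$ | $(1/4+o(1))n^2$ |
| Subgraph induced by all shortest paths | $(1/4+o(1))n^2$ |
| Subgraph induced by all walks at most one hop longer than shortest | $n^{3/2+o(1)}$ |
| One-hop enclosing subgraph, as in SEAL | $n^{3/2+o(1)}$ |

## 2 Preliminaries

Graphs are simple and undirected, have node set $[n]$, and have constant node features. Logarithms are in base two, and $n$ is sufficiently large. We write $d(u,v)$ for distance, $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. The common neighborhood of $u$ and $v$ is $C(u,v)=N(u)\cap N(v)$.

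The **color** $\chi(w)$ is the sequence of 1-WL colors of $w$ over all rounds. It determines the embedding of $w$ under every plain GNN [1, 2].

For distinct nodes in the same component, and $s\in\{0,1\}$, let
$$W_s(u,v)=\{w: d(u,w)+d(w,v)\le d(u,v)+s\}.$$
Thus $W_0(u,v)$ is the union of the shortest paths from $u$ to $v$.

A *horizontal geodesic* in [5] is one random shortest path. The *vertical geodesic* used there for node and graph tasks is $W_0(u,v)\cap N(v)$. GDGNN pools each geodesic, then pools over all $v$ within a cutoff distance of $u$, and finally pools over $u$. We assume throughout that pooling is permutation invariant.

## 3 Information Loss of Geodesic Graph Neural Networks

In this section, we explain what geodesics can hide, define the information available to a pooling layer, and state our bounds.

### 3.1 Intuition and Overview

Take a regular bipartite graph and add a node adjacent to everything. A non-adjacent pair on opposite sides now has only the new node between them. A pair on the same side sees a star, which is described by one number. The bipartite graph holds about $n^2/4$ bits, while the histograms of these numbers typically hold far fewer.

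The harder task is to show that no construction hides more. A common neighborhood, known up to isomorphism, can be placed in the graph with $O(n\log n)$ bits, and this reveals every pair inside it. If substantially more than $n^2/4$ pairs remain uncertain, they contain many copies of $K_{1,2,2}$. One assignment of edges to such a copy forces an uncertain pair into the common neighborhood of two non-adjacent nodes, whatever the rest of the graph is. The constant $1/4$ is therefore the constant in Mantel's theorem.

With one extra hop, a path of length three between non-adjacent nodes already exposes its middle edge. Four-cycles become the relevant obstruction, and their extremal number has order $n^{3/2}$.

### 3.2 Pair-wise Views and Graph Signatures

We describe an architecture by the **view** it has of an ordered pair $(u,v)$. Subgraphs in a view carry the colors $\chi$ and are taken up to isomorphism.

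- The **plain view** consists of $d(u,v)$, $\chi(v)$ and the multiset of colors on the vertical geodesic.
- The **vertical view** also includes the subgraph induced by the vertical geodesic.
- The **full view** is the subgraph induced by $W_0(u,v)$, with each node tagged by its distances to $u$ and $v$.
- The **detour view** is defined in the same way from $W_1(u,v)$.
- The **enclosing view** is the subgraph induced by $N[u]\cup N[v]$, with $u$ and $v$ marked. It is defined for all distinct $u,v$.

For each kind of view, the **signature** of a node $u$ consists of $\chi(u)$ and the multiset of views of the pairs $(u,v)$. The signature of a graph is the multiset of its node signatures. There is no cutoff unless we state one.

Every GDGNN graph representation is a function of the full signature. For horizontal geodesics chosen uniformly and independently, the same holds for the distribution of the output. Conversely, injective pooling layers retain exactly the corresponding signature. The plain view corresponds to Equation 4 of [5], and the vertical view to the general subgraph pooling in Equation 5.

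### 3.3 Expressive Power of Geodesic Pooling

**Theorem 1.** *Let $L(n)$ be the loss of the full signature or the vertical signature, with no cutoff or with any cutoff of at least two. Then*
$$\frac{n^2}{4}-O(n^{5/3}\log^2 n)\ \le\ L(n)\ \le\ \frac{n^2}{4}+O(n^{5/3}\log^3 n).$$
*The lower bound is attained by graphs of diameter two. For the vertical signature and even $n$, it is also attained by connected regular graphs.*

The proof is in Appendix A. Once vertical pooling is injective, neither a longer cutoff nor access to all shortest paths changes the leading term. The structure of the pooled subgraph does matter, as the next result shows.

**Proposition 2.** *For even $n$, there are $2^{n^2/2-O(n^{5/3}\log^2n)}$ non-isomorphic $(n/2)$-regular graphs with the same plain signature.*

The proof is in Appendix B. Since the theory in [5] concerns regular graphs, we also determine how dense a regular graph can be and still hide quadratically many bits.

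**Theorem 3.**

*(a) If $r>3n/4$, at most $2^{O(n^2\log^2n/(4r-3n))}$ $r$-regular graphs on $n$ nodes share a vertical signature with cutoff two.*

*(b) For every $\epsilon>0$ there is $c>0$ such that, for infinitely many $n$ and some $r\ge(3/4-\epsilon)n$, at least $2^{cn^2}$ non-isomorphic $r$-regular graphs on $n$ nodes share a full signature.*

The proof is in Appendix C. At any fixed density above $3/4$, the loss on regular graphs is only $O(n\log^2 n)$.

### 3.4 Expressive Power of One Extra Hop

By Theorem 1, further gains in the leading term require different views. A small change is enough.

**Theorem 4.** *The loss of the detour signature is $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$. The upper bound holds with cutoff three. The same two bounds hold for the enclosing signature.*

The proof is in Appendix D. In particular, one-hop enclosing subgraphs split the families of Theorem 1 into classes of size $2^{O(n^{3/2}\log n)}$.

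**Complexity.** Our lower bounds allow unlimited computation and precision. Our upper bounds assume pooling that is injective on isomorphism types. Such pooling can be computed in quasipolynomial time using canonical forms [6], but we do not claim that it preserves the efficiency of GDGNN.

**Limitations.** The results concern worst-case, graph-level representations with a single GNN run. The degree-augmented pooling implemented in [5] lies between the plain and vertical views, and we do not determine its loss. Theorem 4 leaves a logarithmic gap.

## 4 Related Works

**Expressiveness of distance-based GNNs.** Earlier results follow three directions. (1) Distance Encoding [4], Nested GNNs [7] and GDGNN [5] separate almost all pairs of sparse regular graphs. Such statements do not determine the size of the largest indistinguishable family. (2) Other results separate particular architectures. Zhang et al. [8] characterize the distance-regular graphs distinguished by two distance-based WL tests. Xu et al. [9] show that unions of adjacent neighborhoods are more informative than their intersections. (3) Loukas [10] counts bits to bound the communication capacity that message passing needs for graph isomorphism. Our obstruction persists with unlimited capacity. We know of no earlier determination of the loss of geodesic pooling.

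**Reconstruction from subgraphs.** The closest combinatorial problem is shotgun assembly [11], which asks whether node neighborhoods determine a graph. Gaudio and Mossel [12], Huang and Tikhomirov [13], and Johnston et al. [14] study it for random graphs. Our lower bounds use a counting idea familiar from this literature: there are more graphs than typical collections of views. Our upper bounds apply to every graph.

**Proof techniques.** Conditioning on a random sample to make variables nearly independent is the pinning, or correlation rounding, method of Montanari [15] and Raghavendra and Tan [16]. Lemma 7 is a weighted supersaturation bound based on Goodman's triangle count [17]. Appendix D uses random 2-lifts, as in Bilu and Linial [18], of the classical four-cycle-free incidence graphs.

## 5 Conclusions

On featureless graphs, optimal geodesic pooling retains asymptotically half of a graph's bits in the worst case, and cutoff two already achieves this. Allowing one extra hop reduces the loss to $n^{3/2+o(1)}$ bits. It remains open whether a polynomial-time geodesic pooling layer attains the constant $1/4$.

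# Appendix

We count graphs on the fixed node set $[n]$. Passing to isomorphism classes divides a count by at most $n!=2^{O(n\log n)}$, which all our lower bounds absorb.

## A Proof of Theorem 1

The full signature determines the vertical signature. It therefore suffices to prove the lower bound for the full signature without cutoff, the upper bound for the vertical signature with cutoff two, and the additional claim about regular graphs.

### A.1 Lower bound

**Definition A.1.** A square binary matrix is *$\delta$-regular* if every row and column sums to $\delta$. Its *profile* records, for each row, the multiset of its inner products with the other rows, and likewise for each column.

**Lemma 5.** *If $\delta$ is an integer with $|\delta-m/2|\le1$, then some $2^{m^2-O(m^{5/3}\log^2m)}$ $\delta$-regular $m\times m$ matrices have the same profile.*

*Proof.* At least $\binom m\delta^m\ge2^{m^2}m^{-O(m)}$ binary matrices have exactly $m\delta$ ones. There are at most $(m+1)^{2m}$ choices of row and column sums. We claim that the constant choice is a most frequent one.

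Suppose two rows have sums $a\ge b+2$. Fix the other rows and the entrywise sum of these two. Say they differ in $k$ columns, and the first row has a one in $t$ of them. Then $t\ge k/2+1$, so $\binom{k}{t-1}\ge\binom kt$. Replacing the sums by $a-1,b+1$ therefore does not decrease the number of matrices. Repeating this for rows and columns proves the claim. Hence a uniformly random binary matrix $M$ is $\delta$-regular with probability at least $m^{-O(m)}$.

Let $E=M-J/2$, where $J$ is the all-ones matrix. Take a $1/4$-net of the unit sphere with at most $9^m$ points. The operator norm $\|E\|$ is at most twice the maximum of $|x^\top Ey|$ over the net. By Hoeffding's inequality,
$$\Pr(\|E\|>\tau)\le2\cdot9^{2m}e^{-\tau^2/2}.\tag{1}$$
For a suitable $\tau=O(\sqrt{m\log m})$, at least half of the $\delta$-regular matrices thus have $\|E\|\le\tau$.

For such a matrix, row $i$ of $EE^\top$ has entries $\langle M_i,M_j\rangle-\delta+m/4$ and squared length at most $\tau^4$. Any $k$ distinct numbers with integer differences have sum of squares at least $(k^3-k)/12$. So the inner products with row $i$ take $O((m\log m)^{2/3})$ distinct values. The same holds for each column.

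Listing values and multiplicities describes the profile in $O(m^{5/3}\log^2m)$ bits. The pigeonhole principle completes the proof. ∎

**Lemma 6.** *Let $F$ be a graph with disjoint $m$-sets $X,Y$ whose union is independent. Suppose that all nodes of $X$ have the same neighborhood $N_X$, all nodes of $Y$ have the same neighborhood $N_Y$, and $N_X\cap N_Y$ is a clique. Fix $\delta$. For a $\delta$-regular matrix $M$, form $F_M$ by adding the bipartite graph of $M$ between $X$ and $Y$. If every $F_M$ has diameter two, its full signature depends only on the profile of $M$.*

*Proof.* By induction on the 1-WL rounds, all colors are independent of $M$, and they are constant on $X$ and on $Y$.

The view of an adjacent pair is determined by its two colors. The view of a non-adjacent pair $u,v$ is determined by its two colors and the colored graph on $C=C(u,v)$.

If this $C$ met both $X$ and $Y$, then $u$ and $v$ would lie outside $X\cup Y$, and hence in the clique $N_X\cap N_Y$. This is impossible, so $C$ contains no edge of $M$. Its colored graph is therefore determined by
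$$C\setminus(X\cup Y),\qquad |C\cap X|,\qquad |C\cap Y|.$$

If $u,v$ both lie in $X$, or both lie in $Y$, one of the two numbers is the corresponding inner product. Apart from that number, these data depend neither on $M$ nor on which node of $X$ or $Y$ serves as an endpoint. Finally, each node of $X\cup Y$ has $\delta$ neighbors and $m-\delta$ non-neighbors on the opposite side. The profile thus determines every node signature. ∎

*Proof of the lower bound.* Put $m=\lfloor(n-1)/2\rfloor$. Let $F$ consist of $X$, $Y$ and $n-2m\in\{1,2\}$ nodes adjacent to all others. Apply Lemmas 5 and 6, noting that $m^2=n^2/4-O(n)$.

For the regular family, put $m=n/2$ and $\delta=\lfloor m/2\rfloor+1$, and use the bipartite graph of $M$ alone. All colors are equal. Since $2\delta>m$, two nodes on the same side are at distance two. Their vertical geodesic is an independent set whose size is their inner product. Two non-adjacent nodes on opposite sides are at distance three, and their vertical geodesic is an independent set of size $\delta$. So the profile determines the vertical signature, and Lemma 5 applies. ∎

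### A.2 Upper bound

**Definition A.2.** A *dictionary* is a fixed list of at most $n^2$ graphs, each with at most $n$ numbered nodes. A *piece* of $G$ is a nonempty node set $S$ such that $G[S]$ is isomorphic to an induced subgraph of a dictionary entry.

A piece $S$, together with all of $G[S]$, can be recorded in $O(|S|\log n)$ bits. We give the entry, the size of $S$, and each node of $S$ with its image.

For a symmetric matrix $w\in[0,1]^{n\times n}$ with zero diagonal, define the weighted count of $K_{1,2,2}$ by
$$T(w)=\sum_{z,x,x',y,y'}w_{zx}w_{zx'}w_{zy}w_{zy'}w_{xy}w_{xy'}w_{x'y}w_{x'y'}.$$

**Lemma 7.** *For sufficiently large $n$, $\ \sum_{a<b}w_{ab}\le n^2/4+120\sqrt{T(w)/n}$.*

*Proof.* We may assume that the total weight is $n^2/4+\eta n^2$ with $\eta>0$. While the current set of $k$ nodes contains a node of weighted degree below $2k/5$, delete that node. If $e$ denotes the current total weight, each deletion increases $e-k^2/4$ by at least $k/10-1/4$.

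Reaching $k=\lfloor n/4\rfloor$ would give $e-k^2/4\ge3n^2/64-O(n)$. This is impossible, since $e-k^2/4\le k^2/4\le n^2/64$. So the process stops with $k>n/4$, minimum degree at least $2k/5$, and $e\ge k^2/4+\eta n^2$. All sums below are over the remaining nodes.

Let $c_{ab}=\sum_yw_{ay}w_{by}$, so that $c_{ab}\ge\deg a+\deg b-k$. The weighted number of ordered triangles satisfies
$$\Delta:=\sum_{a,b}w_{ab}c_{ab}\ge2\sum_a(\deg a)^2-2ek\ge\frac{8e}{k}\Big(e-\frac{k^2}4\Big)\ge2k\eta n^2.$$

On $[0,1]^3$ we have $\alpha\beta+\beta\gamma+\gamma\alpha\ge\alpha+\beta+\gamma-1$, as one checks at the corners. Hence for any nodes $a,b,f$,
$$c_{ab}+c_{bf}+c_{fa}\ge\deg a+\deg b+\deg f-k\ge k/5.$$
Multiplying by $w_{ab}w_{bf}w_{fa}$ and summing gives
$$B:=\sum_{a,b}w_{ab}c_{ab}^2\ge k\Delta/15\ge\eta n^4/120.$$

Write $g(z,y,y')=\sum_xw_{xz}w_{xy}w_{xy'}$. Then $B=\sum_{z,y,y'}w_{zy}w_{zy'}\,g(z,y,y')$. By Cauchy–Schwarz,
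$$B^2\le n^3\sum_{z,y,y'}w_{zy}w_{zy'}\,g(z,y,y')^2\le n^3T(w).$$
Thus $\eta n^2\le120\sqrt{T(w)/n}$. ∎

*Proof of the upper bound.* Fix a vertical signature with cutoff two. At distance two, the vertical geodesic is $C(u,v)$. The signature therefore supplies a dictionary for which every nonempty common neighborhood of a non-adjacent pair is a piece. Put $K=\lceil n^{2/3}\log^2n\rceil$.

**Step 1: Record the useful pieces.** Given $G$ with this signature, let $R$ initially contain all unordered pairs of nodes. While some non-adjacent pair $u\ne v$ has at least $n^2/K$ pairs of $R$ inside $C(u,v)$, record that piece and remove those pairs from $R$. Break ties by a fixed rule.

There are at most $K$ steps, so the transcript has $O(Kn\log n)$ bits. It determines $R$ and every adjacency outside $R$. Fix a transcript, and let $\mathcal C$ be the set of graphs that produce it. It suffices to prove
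$$\log|\mathcal C|\le n^2/4+O(n^{5/3}\log^3n).\tag{2}$$

Call a tuple of distinct nodes $(u,v;a,b)$ *exposing* if $uv$ is a non-edge, $a,b\in C(u,v)$, and $ab\in R$. By the stopping rule, each graph in $\mathcal C$ has at most $2n^4/K$ exposing tuples.

**Step 2: Find a rare pattern.** For a tuple $Q=(z,x,x',y,y')$ of distinct nodes, let
$$\Gamma(Q)=\{zx,zx',zy,zy',xy,xy',x'y,x'y'\}.$$
Let $\mathcal B$ be the assignment that makes $x'y'$ a non-edge and the other seven pairs edges. Suppose that $\Gamma(Q)\subseteq R$ and that $G$ realizes $\mathcal B$. There are three cases.

- If $xx'$ is a non-edge, then $(x,x';y,z)$ is exposing.
- If $yy'$ is a non-edge, then $(y,y';x,z)$ is exposing.
- If both are edges, then $(x',y';x,y)$ is exposing.

Therefore, for every $G\in\mathcal C$ and a uniformly random $Q$,
$$\Pr_Q\big(\Gamma(Q)\subseteq R\text{ and }G\text{ realizes }\mathcal B\big)=O(1/K).\tag{3}$$

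**Step 3: Make the pairs nearly independent.** Let $A$ be the adjacency matrix of a uniformly random member of $\mathcal C$. Write $A_U$ for its rows indexed by $U$, and $H$ for Shannon entropy. Let $f(j)$ be the average of $H(A_{ab}\mid A_U)$ over $j$-sets $U$ and pairs $ab$ disjoint from $U$. Since $0\le f\le1$, some $j\in\{0,3,\dots,3K-3\}$ satisfies $f(j)-f(j+3)\le1/K$.

Independently of $A$, choose a uniform $j$-set $U$ and a uniform tuple $Q$ disjoint from $U$. The marginal distribution of $Q$ is uniform. Given $U$, $Q$ and the value of $A_U$, let $P$ be the conditional law of the eight entries in $\Gamma(Q)$. Let $\Pi$ be the product of its marginals.

For $e\in\Gamma(Q)$, every other pair of $\Gamma(Q)$ has an endpoint among the three nodes of $Q\setminus e$. The chain rule bounds the expected relative entropy:
$$\mathbb E\,D_{\rm KL}(P\|\Pi)\le\mathbb E\sum_{e\in\Gamma(Q)}\Big[H(A_e\mid A_U)-H(A_e\mid A_{U\cup(Q\setminus e)})\Big]=8\big(f(j)-f(j+3)\big)\le\frac8K.$$

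Pointwise, $\Pi\le2P+2(\sqrt P-\sqrt\Pi)^2$. The standard inequality $\sum(\sqrt P-\sqrt\Pi)^2\le D_{\rm KL}(P\|\Pi)$ then gives $\Pi(\mathcal B)\le2P(\mathcal B)+2D_{\rm KL}(P\|\Pi)$. With (3), this yields
$$\mathbb E\big[\mathbf 1_{\Gamma(Q)\subseteq R}\,\Pi(\mathcal B)\big]=O(1/K).$$

Put $p_e=\Pr(A_e=1\mid A_U)$. Then $\Pi(\mathcal B)\ge\prod_{e\in\Gamma(Q)}p_e(1-p_e)$. Also, $p_e\in\{0,1\}$ whenever $e\notin R$ or $e$ meets $U$. Summing over all tuples of distinct nodes, we obtain
$$\mathbb E\sum_Q\prod_{e\in\Gamma(Q)}p_e(1-p_e)=O(n^5/K).\tag{4}$$

**Step 4: Bound the entropy.** Let $h$ be the binary entropy function. Set $w_e=h(p_e)$ if $h(p_e)\ge1/n$, and $w_e=0$ otherwise.

For $q=\min(p,1-p)$ we have $h(p)\le2\sqrt q$ and $h(p)\le2q\log(1/q)$. If $h(p)\ge1/n$, the first inequality gives $q\ge1/(4n^2)$. The second then gives
$$w_e\le8\log(2n)\,p_e(1-p_e).$$
Tuples with a repeated node contribute $O(n^4)$ to $T(w)$. So (4) implies $\mathbb E\,T(w)=O(n^5\log^8n/K)$.

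By subadditivity of entropy, Lemma 7 and Jensen's inequality,
$$\log|\mathcal C|=H(A)\le3Kn+n+\mathbb E\sum_ew_e\le\frac{n^2}4+O\Big(Kn+\frac{n^2\log^4n}{\sqrt K}\Big).$$
This proves (2) and Theorem 1. ∎

## B Proof of Proposition 2

*Proof.* We adapt Lemma 5. The number $n^2/4$ differs from $\frac12\binom n2$ by $n/4$, so at least $2^{\binom n2}n^{-O(n)}$ graphs have exactly $n^2/4$ edges.

Suppose the degrees of nodes $i,j$ differ by at least two. Fix the pair $ij$, all pairs avoiding $i,j$, and each other node's number of neighbors in $\{i,j\}$. The binomial comparison in Lemma 5 shows that moving the two degrees one step toward each other does not decrease the count. There are at most $n^n$ degree sequences, so a uniformly random graph is $(n/2)$-regular with probability at least $n^{-O(n)}$.

For its adjacency matrix $A$, the matrix $A-(J-I)/2$ is the sum of two triangular matrices, each satisfying (1). Hence at least half of the $(n/2)$-regular graphs have $\|A-J/2\|=O(\sqrt{n\log n})$. As in Lemma 5, for each $u$ the numbers $|C(u,v)|$ then take $O((n\log n)^{2/3})$ distinct values.

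These graphs have diameter two and a single color. The plain signature of $u$ is determined by the multiset of $|C(u,v)|$ over its non-neighbors. So only $2^{O(n^{5/3}\log^2n)}$ graph signatures occur among them, and the pigeonhole principle applies. ∎

## C Proof of Theorem 3

*Proof of (a).* We may assume that $\bar r=n-1-r$ is positive. Fix distinct nodes $x,y$. At most $2(n-r)$ nodes lie outside $C(x,y)$, and they meet at most $2(n-r)\bar r$ of the $n\bar r/2$ non-edges.

A uniformly random non-edge $uv$ therefore lies inside $C(x,y)$ with probability at least $\gamma=(4r-3n)/n$. When it does, $x,y\in C(u,v)$. By a union bound, some $\lceil2\ln n/\gamma\rceil$ non-edges have common neighborhoods that cover all pairs. Recording these pieces, with the dictionary of Appendix A.2, describes the graph in $O(n\log^2n/\gamma)$ bits. ∎

*Proof of (b).* Fix a large integer $k$ coprime to six. There are infinitely many even $m$ with $3m\equiv2\pmod k$. For such $m$, put
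$$b=km-3m/2+1,\qquad z=2b(k-1)/k.$$
Both are integers. Take disjoint sets $X,Y$ of size $m$, sets $S_X,S_Y$ of size $b$, and a set $Z$ of size $z$. For an $(m/2)$-regular matrix $M$, define a graph whose **complement** has exactly the following edges.

- The sets $X$ and $Y$ are cliques, joined according to $J-M$.
- The set $X$ is completely joined to $S_X$, and $Y$ is completely joined to $S_Y$.
- A fixed bipartite graph joins $Z$ to $S_X\cup S_Y$, with degree $km$ on $Z$ and degree $(k-1)m$ on the other side.

To build the last graph, order $S_X\cup S_Y$ cyclically and give successive blocks of $km$ nodes to the nodes of $Z$. This works because $km\le2b$ and $zkm=2b(k-1)m$.

Every complement degree equals $km$. As $m\to\infty$,
$$\frac{km}{n}\to\frac{k}{4k-6+3/k}.$$
For large $k$ and $m$, the graph is thus regular of degree at least $\max(3/4-\epsilon,\,1/2)\,n$. In particular, it has diameter two.

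The outside nodes adjacent to both $X$ and $Y$ are exactly those of the clique $Z$. Lemmas 5 and 6 give $2^{m^2-o(m^2)}$ graphs with one full signature. Since $n=O(km)$, the claim follows. ∎

## D Proof of Theorem 4

### D.1 Upper bound

**Definition D.1.** Two nodes are *close* if they are equal or adjacent. Let $u,v$ be nodes that are not close. An ordered edge $(a,b)$ is *visible* from $(u,v)$ if $a$ is close to $u$ and $b$ is close to $v$.

If $(a,b)$ is visible from $(u,v)$, then $d(u,v)\in\{2,3\}$. Both $a$ and $b$ lie in $W_1(u,v)$ and in $N[u]\cup N[v]$. Fix a signature of either kind in Theorem 4, and take the underlying graphs of its views as the dictionary. The endpoints of any nonempty set of edges visible from one pair then form a piece.

**Lemma 8.** *Let $R$ be a set of $e\ge n$ edges of $G$, and put $D=\lceil e/n\rceil$. There are node sets $X,Y$, each of size at most $D$, that are joined by at least $D^3/(4000n)$ edges of $R$ and satisfy one of the following:*

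1. *every node of $X$ is close to every node of $Y$;*
2. *$X\cup Y$ is a piece.*

*Proof.* Split each node of $R$-degree $t$ into $\lceil t/D\rceil$ copies, and distribute its edges so that each copy receives at most $D$. The resulting graph $R'$ has the same number of edges and at most $n+2e/D\le3n$ nodes. Its average degree is at least $2e/(3n)\ge D/3$. Closeness and visibility of copies will refer to their originals in $G$.

Let $\omega(u,v)$ count the walks of length three from $u$ to $v$ in $R'$. The largest adjacency eigenvalue is at least the average degree, so
$$\sum_{u,v}\omega(u,v)^2=\operatorname{tr}(A_{R'}^6)\ge(D/3)^6.$$
Call $(u,v)$ *heavy* if $\omega(u,v)\ge\theta:=D^3/(1000n)$. The other pairs contribute at most $9n^2\theta^2$, which is less than $1/100$ of this sum.

Let $P_{uv}$ be the set of middle edges $(a,b)$ of the walks $u,a,b,v$. Each coordinate takes at most $D$ values. We will select at least half of $P_{uv}$ for some heavy pair, and let $X,Y$ be the originals of the selected first and second coordinates. Each edge of $R$ accounts for at most two ordered edges, so this gives at least $\theta/4$ edges, as required.

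If some heavy pair is not close, select all of $P_{uv}$. These edges are visible from $(u,v)$, so alternative 2 holds.

Now assume that every heavy pair is close. Choose a uniformly random closed walk $(u,a,b,v,b',a')$ of length six. The pair $(u,v)$ has probability proportional to $\omega(u,v)^2$, so it is heavy with probability at least $99/100$. By rotation, $(a,b')$ has the same distribution. Hence we can fix a heavy pair $(u,v)$ with
$$\Pr(a,b'\text{ are not close}\mid u,v)\le1/99.$$

Given $(u,v)$, the edges $(a,b)$ and $(a',b')$ are independent and uniform in $P_{uv}$. Let $\alpha,\beta$ be the two marginals of this uniform distribution. Call a first coordinate *good* if the nodes not close to it have $\beta$-measure at most $1/4$. Define good second coordinates in the same way using $\alpha$. By Markov's inequality, at least a $1-8/99$ fraction of $P_{uv}$ has both coordinates good.

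If every good first coordinate is close to every good second coordinate, select the edges with both coordinates good. Then alternative 1 holds.

Otherwise, some good first coordinate $a_0$ is not close to some good second coordinate $b_0$. At least half of the edges $(a,b)\in P_{uv}$ have $a$ close to $b_0$ and $b$ close to $a_0$. Select these. They are visible from $(b_0,a_0)$, so alternative 2 holds. ∎

*Proof of the upper bound.* Start with $R$ equal to the edge set of $G$. While $|R|\ge n^{3/2}$, apply Lemma 8. Record $X,Y$ in the first alternative, or the piece in the second. Either record takes $O(D\log n)$ bits and determines all edges between $X$ and $Y$. Remove those edges from $R$.

Consider the steps with $E\le|R|<2E$, where $n^{3/2}\le E\le n^2$. Here $D=\Theta(E/n)$, and each step removes $\Omega(E^3/n^4)$ edges. There are $O(n^4/E^2)$ such steps, and together they use $O(n^3\log n/E)$ bits.

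Summing over $E=2^in^{3/2}$ gives $O(n^{3/2}\log n)$ bits. Listing the remaining edges costs the same amount. These records determine $G$. ∎

### D.2 Lower bound

*Proof.* By Bertrand's postulate, choose a prime $q=\Theta(\sqrt n)$ such that $m=q^2+q+1$ satisfies $4m+1\le n$. The point-line incidence graph of the projective plane over $\mathbb F_q$ has $2m$ nodes. It is bipartite and $(q+1)$-regular, and it has no four-cycle. A non-incident point and line are joined by exactly $q+1$ paths of length three, and these paths are edge-disjoint. An incident point and line are joined by none.

Replace every node by two copies, and every edge by one of the two perfect matchings between the corresponding copies. This gives $2^{m(q+1)}=2^{\Omega(n^{3/2})}$ graphs, called lifts. Each lift is bipartite and $(q+1)$-regular, and has no four-cycle. Its enclosing views are as follows.

- An adjacent pair gives two stars with adjacent centers.
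- A pair on the same side gives two stars sharing at most one leaf. For each $u$, exactly $q(q+1)$ choices of $v$ give a shared leaf.
- A non-adjacent pair on opposite sides gives two disjoint stars with a matching between their leaves. The size $t(u,v)$ of this matching is the number of paths of length three from $u$ to $v$.

The colors do not depend on the lift. So the enclosing signature of $u$ is determined by the multiset of the numbers $t(u,v)$.

For the detour signature, add one node adjacent to the entire lift. The diameter becomes two. A non-adjacent pair now has $W_1(u,v)=N[u]\cup N[v]$, which induces the graph above together with the new node. An adjacent pair has $W_1(u,v)=N[u]\cap N[v]$. This induces a triangle if both nodes are in the lift, and a fixed star joined to the new node otherwise. All distance tags are determined by adjacency, and the colors are again independent of the lift and constant on it. The same multisets therefore determine the detour signature. In both cases, pad the graph to $n$ nodes with isolated nodes, which contribute only fixed views.

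Choose the lift uniformly at random. If $u,v$ are non-adjacent copies of an incident point and line, then $t(u,v)=0$. If they are copies of a non-incident point and line, edge-disjointness gives $t(u,v)\sim\operatorname{Bin}(q+1,1/2)$. Hoeffding's inequality yields
$$\Pr\Big(\big|t(u,v)-\tfrac{q+1}2\big|>\sqrt{2(q+1)\ln n}\Big)\le2n^{-4}.$$

In at least half of the lifts, all values $t(u,v)$ therefore lie in one fixed set of $O(\sqrt{q\log n})$ integers. Listing their multiplicities at each node takes $O(n^{5/4}\log^{3/2}n)=o(n^{3/2})$ bits in total. Hence $2^{\Omega(n^{3/2})}$ of these graphs share a signature. ∎
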